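# Optimal worst-case alignment of CNN feature maps by spatial transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jansson, Maydanskiy, Finnveden and Lindeberg showed that a spatial transformation of non-constant CNN feature maps cannot exactly undo a scaling or a shear of the input. We determine how nearly it can. We use their continuous model and measure the worst-case error over images with values in $[0,1]$, for features of unit range. Depth, width and filter size are free. The only constraint is a bound $P$ on the sensitivity of the feature, which is at most the product of the $L^1$ gains of the layers. For the planar linear maps that change lengths by at most a factor $s>1$, the infimum of the error is exactly
$$\max_{n\ge1}\ \frac1n\Big(1-\frac{4P}{\pi}\arctan s^{-n}\Big).$$
For a general compact set of invertible linear maps there is a dichotomy. If the closed group they generate is amenable, one linear filter with $P=1$ reaches any positive error. Otherwise the optimal error has order $1/\log P$, and in the plane we identify the leading constant as a growth rate.

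## 1 Introduction

A recognition system should respond in the same way to an object seen in different poses. Spatial transformer networks [3] and deformable convolutions [4] pursue this goal by resampling the *feature maps* of a convolutional neural network (CNN). Jansson et al. [1] proved that such a spatial transformation can undo a linear transformation of the input only if the features are already invariant to it. For non-constant CNN features, they showed that this excludes scalings and shears.

Their result concerns *exact* equality, and leaves open whether the mismatch can be made negligible. The companion paper [2] remarks that approximate invariance over a limited range might be learnable. Upper bounds on the effect of deformations are known for particular architectures, such as scattering networks [5] and, recently, networks that pool over affine transformations [6]. For finite groups, enforcing approximate symmetry by averaging is exponentially cheaper than enforcing exact symmetry [7]. We know of no earlier quantitative lower bound on the alignment error of general CNNs.

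Here, we solve the approximate problem for the worst-case error in the continuous model. Features have unit range and sensitivity at most $P$, as defined in Section 2.

1. For planar linear maps that change lengths by at most a factor $s$, the optimal error is the expression in the abstract. For $s=2$ it is about $0.41$ at $P=1$ and $0.066$ at $P=10^3$, and an error of $0.01$ requires $P>10^{27}$. In every dimension we find the leading term as $P\to\infty$ (Theorem 5.7).
2. For an arbitrary compact set of transformations, the optimal error is zero if the closed group they generate is amenable, and of order $1/\log P$ otherwise. In the second case, with a fixed bound $g\ge4$ on the gain per layer, error $\varepsilon$ requires depth of order $1/\varepsilon$, and this depth suffices (Proposition 4.1, Theorem 5.8).
3. For every non-amenable case in the plane, the optimal error is asymptotic to $h/(2\log P)$. Here $h$ is the growth rate of the area swept out by transformed discs (Theorem 5.9).

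The lower bounds hold for every architecture. The upper bounds are approached by finite ReLU CNNs.

The single-layer statements are applications of classical amenability theory [8, 9], and we claim no novelty for them. Our contribution is the multi-layer case, where we adapt several known ideas. The test images resemble hybrid images [10] and image-scaling attacks [11]. The optimal networks combine McShane's extension formula [12] with pooling over transformed templates [13]. Differentiating the area of an intersection along a motion is familiar from the Kneser–Poulsen problem [14]. The growth-rate argument uses the weights and shadows of Patterson–Sullivan theory [15], and a tree construction like that of Bishop and Jones [16].

## 2 Preliminaries

### 2.1 Images and image transformations

An **image** is a measurable function $f:\mathbb R^N\to[0,1]$, where $N\ge2$, and $V$ is the set of images. A **density** is a non-negative function with integral one. We write $B$ for the closed unit ball and $|X|$ for the volume of $X$.

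For an invertible matrix $A$ and $w\in L^1$, put
$$(\mathcal T_Af)(x)=f(A^{-1}x),\qquad (A^*w)(x)=|\det A|\,w(Ax),\qquad \hat A=|\det A|^{-1/N}A .$$
The operator $A^*$ is an isometry of $L^1$, the map $A\mapsto A^*w$ is continuous, and
$$\int w\,\mathcal T_Af=\int (A^*w)f,\qquad \int_XA^*w=\int_{AX}w,\qquad (AT)^*=T^*A^* .$$

The transformations to be undone form a compact set $S\subset GL_N(\mathbb R)$ with $I\in S=S^{-1}$. Adding the identity and inverses to a set does not change the error defined below. We write $S^n$ for the set of $n$-fold products, $H$ for the closed group generated by $S$, and $K=\max_{T\in S}\|T\|$. Our main example is
$$S_s=\{T:\ s^{-1}|x|\le|Tx|\le s|x|\text{ for all }x\},\qquad s>1 .$$

### 2.2 Continuous model of a CNN

We use the model of [1], with the filters reflected for convenience. A CNN has finitely many layers and channels, with $\Lambda^{(0)}f=f$ and
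$$(\Lambda^{(i)}f)_c(x)=\sigma_i\Big(\sum_m\int(\Lambda^{(i-1)}f)_m(x+y)\,\lambda^{(i)}_{m,c}(y)\,dy+b_{i,c}\Big).$$
The filters are integrable and compactly supported, and each $\sigma_i$ is Lipschitz. The **gain** of layer $i$ is
$$g_i=\operatorname{Lip}(\sigma_i)\max_c\sum_m\|\lambda^{(i)}_{m,c}\|_1 .$$

Spatial transformations act on each channel separately, so we consider one output channel $\Lambda$. It has the form $(\Lambda f)(x)=\mu(f(x+\cdot))$ for a map $\mu:V\to\mathbb R$, called the generator in [1]. We call any map $\mu:V\to\mathbb R$ a **feature**, whether or not it comes from a CNN. It is **normalized** if $\sup\mu-\inf\mu=1$.

### 2.3 Sensitivity and alignment error

**Definition 2.1.** A function $W\ge0$ is an **envelope** of $\mu$ if
$$|\mu(f)-\mu(f')|\le\int W|f-f'|\qquad\text{for all }f,f'\in V .$$
The feature has **sensitivity** at most $P$ if it has an envelope with $\|W\|_1\le P$.

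An envelope can be thought of as a common bound on the saliency maps of all images. For a normalized feature, $P\ge1$.

**Lemma 2.2.** *A CNN with $k\ge1$ layers has sensitivity at most $g_1\cdots g_k$.*

*Proof.* The first layer has envelopes $W^{(1)}_c=\operatorname{Lip}(\sigma_1)|\lambda^{(1)}_{1,c}|$. By induction, layer $i$ has envelopes $W^{(i)}_c=\operatorname{Lip}(\sigma_i)\sum_m|\lambda^{(i)}_{m,c}|*W^{(i-1)}_m$. Integrating gives the bound. ∎

**Definition 2.3.** The **alignment error** of $\mu$ is
$$e_S(\mu)=\sup_{T\in S,\,f\in V,\,x}\big|(\mathcal T_T^{-1}\Lambda\mathcal T_Tf)(x)-(\Lambda f)(x)\big|=\sup_{T\in S,\,f\in V}|\mu(\mathcal T_Tf)-\mu(f)| .$$
For $P\ge1$, let $E_S(P)$ be its infimum over normalized features of sensitivity at most $P$.

The two suprema agree because $V$ is closed under translations. Replacing $\mathcal T_T^{-1}$ by another warp that fixes the origin cannot lower the error, even if the warp depends on the image. Indeed, the mismatch at $x=0$ remains $\mu(\mathcal T_Tf)-\mu(f)$.

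### 2.4 Amenability

We use the following facts from [8, Appendix G]. Let $UCB(H)$ consist of the bounded functions $\psi$ on $H$ for which $A\mapsto\psi(A\,\cdot)$ is continuous in the supremum norm. The group $H$ is **amenable** if $UCB(H)$ has a left-invariant mean. Solvable groups are amenable.

If $H$ is amenable, every continuous action of $H$ on a non-empty compact metric space preserves a probability measure. Moreover, $H$ satisfies *Reiter's condition*: for every $\varepsilon>0$ there is a compactly supported density $\varphi$ on $H$, with respect to left Haar measure, such that
$$\int_H|\varphi(TA)-\varphi(A)|\,dA\le\varepsilon\qquad\text{for all }T\in S. \tag{1}$$

## 3 Intuition and outline of proof

### 3.1 Intuition

Three observations drive the results.

(i) A filter can be spread thinly over many scales, so that one more rescaling hardly changes it. Such averaging works for amenable groups. It fails for two shears with different axes.

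(ii) Before and after a strong stretch, a feature looks at almost disjoint parts of the image. We can paste different pictures into those parts. If the stretch is a product of $n$ allowed transformations, the feature crosses almost its whole range in $n$ steps. One step must then have error about $1/n$ or more.

(iii) The feature can resist this only by responding strongly to the part of the image that stays visible throughout. If that part is exponentially small in $n$, the sensitivity must be exponentially large.

### 3.2 Outline of proof

**Single-layer case.** The error of a linear filter is half its $L^1$ distance from its transformed copies. Propositions 4.1 and 4.2 show that this can be made small precisely when $H$ is amenable.

**Multi-layer case.** Lemma 5.1 makes observation (ii) precise. Proposition 5.3 turns (iii) into a network that matches this lower bound. What remains is the geometric question of how small the common overlap of a chain of receptive fields can be. For $S_s$, Lemma 5.4 reduces it to ellipsoids, which Lemmas 5.5 and 5.6 treat. Section 5.5 draws the conclusions and treats general $S$.

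## 4 Approximate alignment in the single-layer case

A linear feature $\mu(f)=\int\lambda f$ is normalized when $\|\lambda\|_1=1$, and then has sensitivity one. Since $T^*\lambda-\lambda$ has integral zero,
$$e_S(\mu)=\tfrac12\max_{T\in S}\|T^*\lambda-\lambda\|_1 .$$

### 4.1 One filter suffices for amenable groups

**Proposition 4.1.** *If $H$ is amenable, there are compactly supported densities $\lambda$ with arbitrarily small alignment error. In particular, $E_S(P)=0$ for all $P\ge1$.*

*Proof.* Take a compactly supported density $w$ and $\varphi$ as in (1). Let $\lambda=\int_H\varphi(A)\,(A^{-1})^*w\,dA$. Then $T^*\lambda=\int_H\varphi(TA)\,(A^{-1})^*w\,dA$, so $\|T^*\lambda-\lambda\|_1\le\varepsilon$. ∎

### 4.2 Otherwise the error of a filter is bounded away from zero

**Proposition 4.2.** *If $H$ is not amenable, there is $\eta\in(0,2]$ such that $\max_{T\in S}\|T^*\lambda-\lambda\|_1\ge\eta\|\lambda\|_1$ for all $\lambda\in L^1$.*

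*Proof.* Suppose not. Replacing $\lambda$ by $|\lambda|$, we obtain densities $w_k$ with $\|T^*w_k-w_k\|_1\to0$ for all $T\in S$. Let $Y_k$ be a random matrix whose $N$ columns are drawn independently from $w_k$. It is almost surely invertible. For $T\in S$, the total variation distance between the laws of $TY_k$ and $Y_k$ tends to zero.

Choose a Borel section $\tau$ of $GL_N\to H\backslash GL_N$, which exists because $H$ is closed [9, Appendix A]. The map $p(Y)=Y\tau(HY)^{-1}$ takes values in $H$, and $p(TY)=Tp(Y)$ for $T\in H$. Any weak-$*$ cluster point of the means $\psi\mapsto\mathbb E\,\psi(p(Y_k))$ on $UCB(H)$ is therefore invariant under $S$. By continuity it is invariant under $H$, a contradiction. ∎

### 4.3 Conclusions in the single-layer case

In the plane, an argument of Furstenberg [9, Section 3.2] makes the two cases explicit. Let $\mathbb P=\mathbb R/\pi\mathbb Z$ be the circle of lines through the origin.

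**Proposition 4.3.** *For $N=2$, the group $H$ is amenable if and only if $\hat H=\{\hat A:A\in H\}$ is bounded or $H$ preserves a set of one or two lines.*

*Proof.* In the listed cases, $H$ is conjugate to a group of similarities, triangular matrices or monomial matrices. All of these groups are solvable.

Conversely, if $\hat H$ is unbounded, there are $A_k\in\bigcup_nS^n$ such that $A_k/\|A_k\|$ tends to a matrix of rank one. If $\xi$ is its image and $\zeta_0$ its kernel, then
$$A_k\zeta\to\xi\qquad\text{for all lines }\zeta\ne\zeta_0 . \tag{2}$$
Along a subsequence, $A_k\zeta_0$ also converges. Hence an invariant probability measure on $\mathbb P$ is supported on at most two lines. If $H$ is amenable, such a measure exists and its support is invariant. ∎

Thus, one filter can handle rotations together with uniform scalings. It can also handle axis-parallel scalings together with horizontal shears. It cannot handle two shears with different axes.

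## 5 Approximate alignment in the multi-layer case

A **chain** of length $|\gamma|=n$ is a sequence $\gamma=(A_0,\dots,A_n)$ with $A_0=I$ and $A_jA_{j-1}^{-1}\in S$. For a density $w$, define
$$w_\gamma=\min_{0\le j\le n}A_j^*w,\qquad m_n(w)=\inf_{|\gamma|=n}\int w_\gamma .$$
Since $I\in S$, the overlap $m_n(w)$ is non-increasing in $n$.

### 5.1 Hybrid images give a lower bound

**Lemma 5.1.** *If a normalized feature $\mu$ has envelope $Pw$, where $w$ is a density, then for all $n$*
$$n\,e_S(\mu)+P\,m_n(w)\ge1 .$$

*Proof.* Fix $f,f'\in V$ and a chain $\gamma$ of length $n$. Partition $\mathbb R^N$ into measurable sets $X_0,\dots,X_n$ with $A_j^*w=w_\gamma$ on $X_j$. Let $f_j$ equal $\mathcal T_{A_n}^{-1}f'$ on $X_0\cup\dots\cup X_j$ and $f$ elsewhere, and let $f_{-1}=f$.

The images $f_j$ and $f_{j-1}$ differ only on $X_j$, so
$$|\mu(\mathcal T_{A_j}f_j)-\mu(\mathcal T_{A_j}f_{j-1})|\le P\int_{X_j}w_\gamma\qquad(0\le j\le n).$$
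Since $A_jA_{j-1}^{-1}\in S$, we also have
$$|\mu(\mathcal T_{A_j}f_{j-1})-\mu(\mathcal T_{A_{j-1}}f_{j-1})|\le e_S(\mu)\qquad(1\le j\le n).$$
These steps lead from $\mathcal T_{A_0}f_{-1}=f$ to $\mathcal T_{A_n}f_n=f'$. Adding them gives
$$|\mu(f)-\mu(f')|\le n\,e_S(\mu)+P\int w_\gamma .$$
Take the supremum over $f,f'$ and the infimum over $\gamma$. ∎

### 5.2 ReLU networks match the lower bound

The model has no Dirac filters, so it cannot take a pointwise minimum over channels directly. The next lemma, proved in Appendix A.1, provides a substitute.

**Lemma 5.2.** *Let $\nu(f)=\min_{i\le M}\big(b_i+\int w_if\big)$, where $b_i\ge0$ and the $w_i$ are compactly supported with $0\le w_i\le W\in L^1$. For every $\delta>0$ there is a ReLU CNN with $\lceil\log_2M\rceil+2$ layers whose feature $\mu$*

- *is non-decreasing in $f$ and equals $\nu$ on constant images;*
- *satisfies $|\mu-\nu|\le\delta$ on $V$;*
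- *has sensitivity at most $\|W\|_1$.*

*Its first layer has gain $\max_i\|w_i\|_1$, and its other layers have gain at most $4$.*

**Proposition 5.3.** *For every $S$ and $P\ge1$,*
$$E_S(P)=\inf_{w}\ \sup_{n\ge1}\ \frac{1-P\,m_n(w)}{n}, \tag{3}$$
*where $w$ ranges over densities. The value of $E_S(P)$ is unchanged if only ReLU CNNs are allowed.*

*Proof.* Lemma 5.1 gives "$\ge$". For the converse, note that $|m_n(w)-m_n(w')|\le(n+1)\|w-w'\|_1$. The supremum in (3) is therefore continuous in $w$, and we may assume that $w$ has compact support.

The supremum is non-negative, since its terms tend to zero. Let $\varepsilon$ be any larger number, and define
$$\nu(f)=\min\Big\{1,\ \inf_\gamma\Big(\varepsilon|\gamma|+P\int w_\gamma f\Big)\Big\},$$
where $\gamma$ ranges over chains of all lengths, including zero. Then $\nu(0)=0$. The choice of $\varepsilon$ and the inequality $P\ge1$ give $\nu(1)=1$.

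Given $T\in S$ and a chain $\gamma$, form the chain $\gamma'=(I,T,A_1T,\dots,A_nT)$. It is one step longer, and $w_{\gamma'}\le T^*w_\gamma$. As $f\ge0$, it follows that
$$\nu(f)\le\nu(\mathcal T_Tf)+\varepsilon .$$
Applying this also to $T^{-1}$ gives $e_S(\nu)\le\varepsilon$.

Only chains of length at most $1/\varepsilon$ affect $\nu$. They form a compact set, on which $\gamma\mapsto w_\gamma\in L^1$ is continuous. So finitely many chains, including $(I)$, give a feature between $\nu$ and $\nu+\delta$ with the same values at $0$ and $1$.

Apply Lemma 5.2 with $W=Pw$, treating the constant $1$ as a zero filter with bias $1$. The resulting CNN is normalized, has sensitivity at most $P$, and has error at most $\varepsilon+3\delta$. ∎

Thus, hybrid images are the *only* obstruction to approximate alignment.

We will also need the following estimate for fixed $a,C>0$:
$$\sup_{n\ge1}\frac{1-PCe^{-an}}{n}=(1+o(1))\frac{a}{\log P}\qquad(P\to\infty). \tag{4}$$
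A term is positive only if $an>\log(CP)$, which gives the upper estimate. Taking $n=\lceil a^{-1}\log(CP\log P)\rceil$ gives the lower one.

### 5.3 From envelopes to shapes

For a measurable set $\Omega$ with $0<|\Omega|<\infty$, let
$$v_n(\Omega)=\inf_{|\gamma|=n}\frac1{|\Omega|}\Big|\bigcap_{j=0}^n\hat A_j^{-1}\Omega\Big| .$$

**Lemma 5.4.** *We have $E_S(P)\le\sup_{n\ge1}(1-P\,v_n(\Omega))/n$. If $RSR^{-1}=S$ for every rotation $R$, equality holds for $\Omega=B$.*

*Proof.* We remove the determinants by averaging over scales. Let
$$\chi=1_\Omega/|\Omega|,\qquad w=\frac1L\int_0^L(e^tI)^*\chi\,dt .$$
In a chain of length $n$ we have $A_j=e^{t_j}\hat A_j$ with $|t_j|\le\tau:=n\log K$. If $L\ge2\tau$, then for every $j$
$$A_j^*w\ge\frac1L\int_\tau^{L-\tau}(e^tI)^*\Big(\min_i\hat A_i^*\chi\Big)\,dt .$$
Hence $m_n(w)\ge v_n(\Omega)-2n(\log K)/L$, which also holds trivially if $L<2\tau$. Insert this in (3) and let $L\to\infty$.

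For the equality, it suffices to show that $m_n(w)\le v_n(B)$ for every density $w$. Given a chain, partition $\mathbb R^N\setminus\{0\}$ into cones $X_j$ on which $|\hat A_jx|=\max_i|\hat A_ix|$. For every rotation $R$, the matrices $RA_jR^{-1}$ form a chain. Therefore
$$m_n(w)\le\sum_j\int_{RX_j}(RA_jR^{-1})^*w=\sum_j\int_{RA_jX_j}w .$$
For a cone $Y$, the average of $\int_{RY}w$ over $R$ is $|Y\cap B|/|B|$. Moreover,
$$|A_jX_j\cap B|=|X_j\cap\hat A_j^{-1}B|=\Big|X_j\cap\bigcap_i\hat A_i^{-1}B\Big| .$$
Averaging over $R$ and summing over $j$ completes the proof. ∎

### 5.4 Repeating one stretch minimizes the overlap of ellipses

A chain may change its direction of stretching at every step. In the plane, this never produces a smaller overlap than keeping the direction fixed.

**Lemma 5.5.** *For $N=2$ and $S=S_s$, we have $v_n(B)=\frac4\pi\arctan s^{-n}$.*

*Proof.* All ellipses in this proof are filled, centred at the origin, and of area $\pi$.

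*Step 1: ellipses through two points.* Let $p,p'$ be unit vectors at an angle $2\beta\in(0,\pi/2)$. We claim that all ellipses containing both share a set of area $4\beta$.

Use coordinates $(x,y)$ for the point $xp+yp'$. An ellipse is given by $ax^2+2bxy+cy^2\le1$ with $ac-b^2=\sin^22\beta$. If it contains $p$ and $p'$, then $a,c\le1$, and so $|b|\le\cos2\beta$. It therefore contains the set
$$x^2+2|xy|\cos2\beta+y^2\le1 .$$
The four quadrants of this set have equal area. The first quadrant is the sector of $B$ between $p$ and $p'$, which has area $\beta$. This proves the claim.

*Step 2: an infinitesimal stretch.* Let $D_t=\operatorname{diag}(e^t,e^{-t})$. Let $Z$ be a finite intersection of ellipses, and put $F(t)=|Z\cap D_tB|$. This function is locally Lipschitz, with values in $(0,\pi]$. We claim that
$$F'(t)\ge-2\sin(F(t)/2) \tag{5}$$
whenever $D_tB$ is not one of the ellipses defining $Z$.

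Replacing $Z$ by $D_{-t}Z$, we may take $t=0$. If $r(\theta)$ is the radial function of $Z$, then
$$F(t)=\int_0^\pi\min\Big\{r(\theta)^2,\ \frac1{e^{-2t}\cos^2\theta+e^{2t}\sin^2\theta}\Big\}\,d\theta . \tag{6}$$
An ellipse with major semi-axis $\alpha>1$ contains exactly those unit vectors within angle $\arctan(1/\alpha)<\pi/4$ of its major axis. So $\Theta=\{r\ge1\}\subset\mathbb P$ is an intersection of closed arcs of length less than $\pi/2$. It is thus empty or a closed arc, and its length $2\beta$ is less than $\pi/2$.

Since $r=1$ at only finitely many angles, we can differentiate (6):
$$F'(0)=\int_\Theta2\cos2\theta\,d\theta\ge-2\sin2\beta .$$
If $\beta>0$, Step 1 applied to the endpoints of $\Theta$ gives $4\beta\le F(0)\le\pi$, and (5) follows. If $\beta=0$, then (5) is immediate.

*Step 3: induction along the chain.* Inequality (5) says that $\frac{d}{dt}\log\tan(F/4)\ge-1$, with finitely many exceptions. Hence
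$$\tan(F(t)/4)\ge e^{-t}\tan(F(0)/4)\qquad(t\ge0).$$
Let $Z_j=\bigcap_{i\le j}\hat A_i^{-1}B$. After an area-preserving change of coordinates, $\hat A_{j-1}^{-1}B=B$ and $\hat A_j^{-1}B=D_tB$ with $0\le t\le\log s$. Taking $Z=Z_{j-1}\subset B$ gives
$$\tan(|Z_j|/4)\ge s^{-1}\tan(|Z_{j-1}|/4).$$
As $|Z_0|=\pi$, we obtain $|Z_n|\ge4\arctan s^{-n}$.

Finally, (6) with $r=1$ evaluates to $|B\cap D_tB|=4\arctan e^{-|t|}$. So the chain $A_j=D_{j\log s}$ attains the bound. ∎

In higher dimensions we determine the overlap up to a constant factor.

**Lemma 5.6.** *Let $S=S_s$ and $c_N=\frac2N\lfloor N^2/4\rfloor$. Then*
$$s^{-c_Nn}\le v_n(B)\le\frac{2^N}{|B|}\,s^{-c_Nn}.$$

*Proof.* Let $T\in S_s$ have singular values $e^{t_i}$, so that $|t_i|\le\log s$. For a set $J$ of $k$ indices, the logarithm of the product of the corresponding singular values of $\hat T$ is
$$\frac{N-k}N\sum_{i\in J}t_i-\frac kN\sum_{i\notin J}t_i\le\frac{2k(N-k)}N\log s\le c_N\log s. \tag{7}$$

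We construct ellipsoids inside $Z_j=\bigcap_{i\le j}\hat A_i^{-1}B$, starting with $B$. Suppose that $\{x^\top Qx\le1\}\subset Z_{j-1}$, and work in the coordinates given by $\hat A_{j-1}$. Then $Q\succeq I$, and the next constraint is $x^\top Gx\le1$ with $G=\hat T^\top\hat T$ for some $T\in S_s$.

Let $\Delta$ be the positive part of the symmetric matrix $G-I$. The matrix $Q+\Delta$ dominates both $Q$ and $G$, so its ellipsoid lies in $Z_j$. By (7),
$$\frac{\det(Q+\Delta)}{\det Q}=\det\big(I+\Delta^{1/2}Q^{-1}\Delta^{1/2}\big)\le\det(I+\Delta)\le s^{2c_N}.$$
Each step thus keeps at least a fraction $s^{-c_N}$ of the volume.

For the upper bound, take $A_j=T^j$ with $T=\operatorname{diag}(sI_k,s^{-1}I_{N-k})$ and $k=\lfloor N/2\rfloor$. Then $B\cap\hat T^{-n}B$ lies in a box of volume $2^Ns^{-c_Nn}$. ∎

### 5.5 Conclusions in the multi-layer case

**Theorem 5.7.** *Let $s>1$. For $N=2$ and every $P\ge1$,*
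$$E_{S_s}(P)=\max_{n\ge1}\ \frac1n\Big(1-\frac{4P}\pi\arctan s^{-n}\Big).$$
*For every fixed $N\ge2$, as $P\to\infty$,*
$$E_{S_s}(P)=(1+o(1))\,\frac2N\Big\lfloor\frac{N^2}4\Big\rfloor\frac{\log s}{\log P}.$$
*Both statements remain true when only ReLU CNNs are allowed.*

*Proof.* The set $S_s$ is invariant under conjugation by rotations. Combine Lemma 5.4 with Lemma 5.5 for the first formula, and with Lemma 5.6 and (4) for the second. The last assertion is part of Proposition 5.3. ∎

The logarithmic rate holds whenever averaging a filter fails.

**Theorem 5.8.** *Suppose that $H$ is not amenable, and fix $g\ge4$. There are $c,C>0$, depending only on $S$ and $g$, such that:*

*(i) $c/\log P\le E_S(P)\le C/\log P$ for all $P\ge2$;*

*(ii) for every $k\ge1$, the infimum of $e_S$ over normalized CNNs with at most $k$ layers, each of gain at most $g$, lies between $c/k$ and $C/k$.*

*Proof. Lower bounds.* The operators $U_Au=|\det A|^{1/2}\,u\circ A$ are isometries of real $L^2$, and $(U_Au)^2=A^*(u^2)$. By Proposition 4.2 and the Cauchy–Schwarz inequality, for every $u$ there is $T\in S$ with
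$$\eta\|u\|_2^2\le\|(U_Tu)^2-u^2\|_1\le2\|u\|_2\,\|U_Tu-u\|_2 .$$
The parallelogram law then gives
$$\|\tfrac12(u+U_Tu)\|_2\le\rho\|u\|_2,\qquad \rho=(1-\eta^2/16)^{1/2}<1 .$$

Apply this $n$ times, starting from $u=\sqrt w$ for a density $w$. We obtain an average of vectors $U_A\sqrt w$, with $A\in S^n$, whose norm is at most $\rho^n$. Taking the inner product with $\sqrt w$ shows that $\int\sqrt{w\,A^*w}\le\rho^n$ for some $A\in S^n$.

This $A$ ends a chain of length $n$, and $\min(w,A^*w)\le\sqrt{w\,A^*w}$. Hence $m_n(w)\le\rho^n$. Lemma 5.1 with $n=\lceil\log(2P)/\log(1/\rho)\rceil$ gives $E_S(P)\ge1/(2n)$. This is the lower bound in (i). By Lemma 2.2, taking $P=g^k$ gives the one in (ii).

*Upper bounds.* Fix a compactly supported Lipschitz density $w$. For $n\ge1$, let
$$\nu(f)=\min\Big\{1,\ \inf_{j\ge0,\ A\in S^j}\Big(\frac jn+\int(A^*w)f\Big)\Big\}.$$
Then $\nu(0)=0$ and $\nu(1)=1$. Replacing $A$ by $AT$ shows that $e_S(\nu)\le1/n$. Only the terms with $j\le n$ matter.

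For $A,A'\in S^n$ we have
$$\|A^*w-A'^*w\|_1=\|(AA'^{-1})^*w-w\|_1\le C_w\|AA'^{-1}-I\|\le C_wK^n\|A-A'\| .$$
Since $S^n$ lies in a ball of radius $K^n$ in a space of dimension $N^2$, some $2^{O(n)}$ of the terms approximate $\nu$ to within $1/n$. We include the constant term and the term $j=0$.

Lemma 5.2 with $\delta=1/n$ now gives a normalized CNN with error at most $4/n$. It has $O(n)$ layers of gain at most $4$, and hence sensitivity at most $4^{O(n)}$. This proves both upper bounds for large $P$ and $k$. The remaining cases follow by enlarging $C$, since a single averaging filter has error at most $1$. ∎

In the plane we can identify the constant. Define the area swept out by transformed discs, and its growth rate, by
$$\Omega_n=\bigcup_{A\in S^n}\hat AB,\qquad h(S)=\limsup_{n\to\infty}\frac1n\log|\Omega_n| .$$

**Theorem 5.9.** *If $N=2$ and $H$ is not amenable, then $0<h(S)<\infty$ and*
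$$E_S(P)=(1+o(1))\,\frac{h(S)}{2\log P}\qquad(P\to\infty).$$

*Proof.* Since $\Omega_n\subset K^nB$, the rate $h(S)$ is finite. For $a>h(S)$, the set
$$\Omega=\bigcup_{j\ge0}e^{-aj/2}\,\Omega_j$$
has finite area. For $T\in S$ we have $\hat T\Omega_j\subset\Omega_{j+1}$, and therefore $\hat T^{-1}\Omega\supset e^{-a/2}\Omega$.

In a chain of length $n$, every $A_j$ lies in $S^{\lceil n/2\rceil}A_{\lfloor n/2\rfloor}$. So all the sets $\hat A_j^{-1}\Omega$ contain
$$e^{-a\lceil n/2\rceil/2}\,\hat A_{\lfloor n/2\rfloor}^{-1}\Omega .$$
It follows that $v_n(\Omega)\ge e^{-a(n+1)/2}$. Lemma 5.4 and (4) give $\limsup E_S(P)\log P\le h(S)/2$. Theorem 5.8 then forces $h(S)>0$.

For $0<a<h(S)$, Lemma A.1 in the appendix gives $m_n(w)\le Ce^{-an/2}$ for all $n$ and all densities $w$. By (3) and (4), $\liminf E_S(P)\log P\ge a/2$. Let $a$ tend to $h(S)$. ∎

For $S_s$, the set $\Omega_n$ is the disc of radius $s^n$. Thus $h(S_s)=2\log s$, in agreement with Theorem 5.7.

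## 6 Summary and conclusions

We have determined how far the impossibility result of [1] extends to approximate alignment. For amenable groups, which include the uniform scalings and the shears along one axis, it cannot be strengthened to any positive lower bound on the error. For non-amenable groups it can: the optimal error has order $1/\log P$, with an exact formula for planar maps of bounded distortion. In this second case, non-linear networks do better than linear filters, but error $\varepsilon$ costs a sensitivity exponential in $1/\varepsilon$.

These are worst-case statements in a continuous model. The images that witness the lower bounds may be strongly distorted, and the error on a particular data set can be smaller. The results also concern purely spatial alignment, and do not cover architectures that permute or mix channels, such as group convolutional networks [17].

## A Appendix

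### A.1 Proof that a ReLU CNN can approximate the minimum of its filters

*Proof of Lemma 5.2.* Repeat terms so that $M=2^d$. The first layer computes
$$y_i(x)=b_i+\int w_i(z)f(x+z)\,dz .$$
These maps are non-negative, so the ReLU leaves them unchanged. They share the modulus of continuity
$$\omega(r)=\max_i\sup_{|z|\le r}\|w_i(\cdot-z)-w_i\|_1 ,$$
which is independent of $f$ and tends to zero with $r$.

Let $\phi$ be the uniform density on the ball of radius $r$. Each of the next $d$ layers groups the current maps in pairs and replaces $(y,y')$ by
$$\min(\phi*y,\phi*y')=\operatorname{ReLU}(\phi*y)-\operatorname{ReLU}(\phi*y-\phi*y').$$
The two terms on the right are stored in two channels, and the following layer subtracts them. Every channel thus has at most four incoming filters, each equal to $\pm\phi$. A final layer outputs $\operatorname{ReLU}(\phi*y)=\phi*y$ for the last remaining map $y$.

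Minima and convolution with $\phi$ preserve the modulus $\omega$ and monotonicity in $f$. Each convolution changes a map by at most $\omega(r)$ and leaves constant maps unchanged. The total error is at most $(d+1)\omega(r)$, which is below $\delta$ for small $r$.

Finally, suppose that $W'$ is an envelope for both $y$ and $y'$. Then $\phi*W'$ is an envelope for $\phi*y$, for $\phi*y'$ and for their minimum. So the output has the envelope $\phi*\cdots*\phi*W$, whose integral is $\|W\|_1$. ∎

### A.2 Proof that planar overlaps decay at half the growth rate

**Lemma A.1.** *Let $N=2$, let $H$ be non-amenable, and let $0<a<h(S)$. There is $C$ such that $m_n(w)\le Ce^{-an/2}$ for all $n$ and all densities $w$.*

*Proof.* We identify a subset of $\mathbb P$ with the union of its lines. Put $\Gamma=\bigcup_nS^n$. By Proposition 4.3, $\hat\Gamma$ is unbounded and $\Gamma$ fixes no line.

*Step 1: two arcs.* Every $\Gamma$-orbit in $\mathbb P$ contains a line other than $\zeta_0$. By (2), its closure contains $\xi$, and hence the whole orbit of $\xi$. Pick $\xi'\ne\xi$ in that orbit. Partition $\mathbb P$ into two arcs $X_1,X_2$ whose interiors contain $\xi$ and $\xi'$, respectively.

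For each $i$, the $\Gamma$-translates of the interior of $X_i$ cover $\mathbb P$. By compactness, there are an integer $r$, a finite set $\Phi\subset S^r$ and $\delta\in(0,\pi/4)$ such that:

$(\ast)$ for $i=1,2$, every closed arc of length at most $2\delta$ lies in $GX_i$ for some $G\in\Phi$.

*Step 2: many thin arcs with little overlap.* For each $A\in S^p$, choose a decomposition
$$\hat A=R_\theta\operatorname{diag}(\alpha,1/\alpha)\,O,$$
where $R_\theta$ is the rotation by $\theta\in[0,\pi)$, the matrix $O$ is orthogonal, and $1\le\alpha\le K^p$. Classify $A$ by the two integers $k=\lfloor\log_2\alpha\rfloor$ and $\lfloor4^k\theta/\pi\rfloor$. Let $\mathcal F_p$ contain one matrix from each non-empty class.

If $A$ and $A'$ are in the same class, the entries of
$$\operatorname{diag}(1/\alpha',\alpha')\,R_{\theta-\theta'}\operatorname{diag}(\alpha,1/\alpha)$$
are bounded in absolute value by $2$, $1$, $4\pi$ and $2$. Thus $\|\hat A'^{-1}\hat A\|\le13$ and $\hat AB\subset13\hat A'B$. Consequently,
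$$|\Omega_p|\le169\pi\,\#\mathcal F_p . \tag{8}$$

For $A\in\mathcal F_p$, let $J_A$ be the set of lines within angle $\alpha^{-2}\cot\delta$ of $\theta$. For each $k$, a given line lies in a bounded number of these arcs, and there are $O(p)$ values of $k$. So there is $C_0$, independent of $p\ge1$, such that every line lies in at most $C_0p$ of the arcs.

The arcs longer than $2\delta$ have bounded $k$. After enlarging $C_0$, there are at most $C_0$ of them, and we discard the corresponding matrices.

*Step 3: mapping an arc into itself.* Let $X$ be $X_1$ or $X_2$, and let $A\in\mathcal F_p$ be a remaining matrix. By $(\ast)$, applied to the other arc, there is $G'\in\Phi$ such that $G'X$ stays at angle at least $\delta$ from the contracted direction $O^{-1}e_2$.

The matrix $\operatorname{diag}(\alpha,1/\alpha)$ multiplies slopes by $\alpha^{-2}$, so $AG'X\subset J_A$. By $(\ast)$ again, $J_A\subset GX$ for some $G\in\Phi$. With $\ell=p+2r$, the matrix $\tilde A=G^{-1}AG'\in S^\ell$ satisfies
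$$\tilde AX\subset X\cap G^{-1}J_A .$$

By (8) and $a<h(S)$, we can fix $p$ such that $\#\mathcal F_p-C_0\ge C_0\,p\,(\#\Phi)\,e^{a\ell}$. The same $p$ serves both arcs. For a uniformly random remaining $A$, we then have
$$\mathbb E\,1_{\tilde AX}\le\frac{C_0\,p\,\#\Phi}{\#\mathcal F_p-C_0}\,1_X\le e^{-a\ell}\,1_X .$$

*Step 4: iteration.* Take $q$ independent choices. Conditioning on all but the last factor and using induction gives
$$\mathbb E\,1_{\tilde A_1\cdots\tilde A_qX}\le e^{-aq\ell}\,1_X .$$
Integrate against $w$. We obtain $G_1,G_2\in S^{q\ell}$ with $\int_{G_iX_i}w\le e^{-aq\ell}$ for $i=1,2$. Since $G_2G_1^{-1}\in S^{2q\ell}$,
$$m_{2q\ell}(w)\le\int\min\big(w,(G_2G_1^{-1})^*w\big)=\int\min(G_1^*w,G_2^*w)\le\sum_{i=1}^2\int_{X_i}G_i^*w\le2e^{-aq\ell}.$$
As $m_n(w)$ is non-increasing, the lemma follows with $C=2e^{a\ell}$. ∎
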